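# Worst-Case Age of Information of Work-Conserving and Topology-Oblivious Policies in Non-preemptive Multihop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bedewy, Sun, and Shroff proved that the non-preemptive Last Generated First Served (LGFS) policy minimizes the age-of-information in a multihop network among non-preemptive work-conserving policies. We determine how far it can be from the best non-preemptive policy when links may be left idle. We study the time-average age at a node, with independent transmission times and buffers that hold at least one packet. For exponential transmission times, the worst-case ratio over networks with $m$ links is $\Theta(m^{1/4})$. Next, suppose that the transmission times are rescaled copies of a fixed positive random variable with finite variance. We give an explicit function $\rho(m)$ such that a variant of LGFS has ratio $O(\rho(m))$, while every non-preemptive policy whose nodes see only the upstream part of the network has ratio $\Omega(\rho(m)/\log^4m)$. For gamma and Weibull distributions of shape $\beta$, $\rho(m)=\Theta(m^{1/(1+\beta)^2})$.

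## I. Introduction

Sensor readings, prices, and control data often cross several relays before they are used, and they lose value along the way. The *age-of-information*, or *age*, measures this loss [1]. If the freshest packet that a node has received by time $t$ was generated at time $U(t)$, its age is $\Delta(t)=t-U(t)$.

Bedewy, Sun, and Shroff [2] obtained two optimality results for arbitrary topologies and arrival times. With exponential transmission times, preemptive LGFS is age-optimal among all causal policies. With general transmission times, non-preemptive LGFS is age-optimal among non-preemptive *work-conserving* policies. Neither policy needs any knowledge of the topology.

Work conservation is a real restriction, since waiting can reduce the age even on one link [3]–[5]. Its cost has been bounded for special topologies. For New-Better-than-Used (NBU) transmission times, non-preemptive LGFS is within an additive gap of the optimum in single-hop multi-server systems [6] and in networks where each node has one incoming link [7, Theorem 2]. Remark 1 of [7] identifies multiple paths as the obstacle to going further. Competitive ratios for a non-preemptive channel shared by several sources were obtained in [8]. For general graphs, [9] and [10] expressed the age of memoryless networks as a random shortest-path length, and [11] studied cache networks whose links are driven by renewal processes. These three works analyze prescribed policies.

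In this paper, we compare simple policies with the best non-preemptive policy on an arbitrary network with $m$ links. The metric is the time-average age at a node. Transmission times are independent and positive with finite variance, and each buffer holds at least one packet. Our contributions are as follows.

- For exponential transmission times, non-preemptive LGFS is within a factor $3+\frac83(2m)^{1/4}$ of the optimum at every node, and the order $m^{1/4}$ is attained (Theorem 1). Thus the work-conservation hypothesis of [2] cannot be removed, even at the cost of a constant factor.
- For general distributions, a variant of LGFS is within a factor $O(\rho(m))$ of the optimum. The function $\rho$ is determined by the lower tail of the distribution, and the constant depends on the coefficient of variation (Theorem 2). This gives $O(m^{1/4})$ for all networks of NBU links.
- For every such distribution, when links may have different speeds, no topology-oblivious non-preemptive policy improves on this order by more than a factor $O(\log^4m)$ (Theorem 3). This holds even if links may idle, nodes share randomness, and each node observes everything upstream of it.

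The upper bounds combine the shortest-path viewpoint of [9], [10] with a new lower bound on the age of every non-preemptive policy (Lemma 4). Theorem 3 uses the method of indistinguishable views from distributed computing [12]. It also borrows from lower bounds for matching [13], [14] the idea of hiding a private resource among shared ones.

## II. Model and Formulation

### A. Notations and Definitions

We write $x^+=\max\{x,0\}$, and $\le_{\rm st}$ for the usual stochastic order. A *rescaled copy* of $X$ is a random variable distributed as $cX$ for some $c>0$.

Let $X>0$ have distribution function $F$ and finite second moment, and put $\kappa=\mathbb E[X^2]/\mathbb E[X]^2$. Its *residual time* $R$ has density $(1-F(x))/\mathbb E[X]$ and mean $\kappa\,\mathbb E[X]/2$.

**Definition II.1.** Rescale $F$ to have mean one. A pair $x,y\in(0,1]$ is *admissible* for $m$ if
$$xF(x)\ge 1/m\qquad\text{and}\qquad yF(y)\le F(x).$$
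Let $\rho_F(m)$ be the supremum of $y/x$ over admissible pairs, or $1$ if there are none.

Note that $1\le\rho_F(m)\le m$.

### B. Network Model

We use the model of [2]. The network is a directed graph $\mathcal G(\mathcal V,\mathcal L)$ without parallel links. Its nodes are numbered $0,\dots,N-1$, and all are reachable from the gateway node $0$.

Link $e$ sends one packet at a time and has a buffer for $B_e\ge1$ waiting packets. Every packet delivered to a node, including a duplicate, is offered to all its outgoing links.

Transmission times are independent across links and i.i.d. across time. A transmission time is not revealed until the transmission ends. On link $e$ it is distributed as a positive random variable $X_e$ with finite second moment, and $F_e,\kappa_e,R_e$ are the associated quantities.

For link weights $\mathbf w=(w_e)$, let $d_j(\mathbf w)$ be the length of a shortest path from node $0$ to node $j$. This function is non-decreasing, concave, and positively homogeneous.

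### C. Scheduling Policy

The network is empty at time $0$. Packet $l$ is generated at time $s_l\ge0$ and reaches node $0$ at time $a_{l0}\ge s_l$. These times are given and arbitrary, except that finitely many packets are generated in each bounded interval. Let $\mathcal I$ denote these times together with the graph and the buffer sizes.

Let $\Pi_{np}$ be the set of causal **non-preemptive** policies, which finish every transmission that they start. Such a policy may be centralized and randomized, know $\mathcal I$, discard packets, and leave links idle. It is **work-conserving** if a link never idles while a packet is waiting and packets are discarded only on overflow.

The **non-preemptive LGFS** policy is work-conserving, starts the freshest waiting packet, and discards the stalest one on overflow. In a common modification, a link also refuses any packet that is not fresher than all packets previously offered to it. Below, "LGFS" means either version.

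**Definition II.2.** A node is *upstream* of node $i$ if it equals $i$ or has a directed path to $i$. The *view* of $i$ is the list of all links leaving its upstream nodes, each with its endpoint numbers, distribution, and buffer size. A non-preemptive policy, defined on all networks, is **topology-oblivious** if the decisions of each node $i$ about its outgoing links depend only on:

- the number $i$, the view of $i$, and the history so far of all links in that view;
- $N$, $|\mathcal L|$, the current time, and all times $s_l,a_{l0}$;
- a random seed shared by all nodes.

LGFS is topology-oblivious. The definition also permits arbitrarily long packet headers and synchronized clocks. It excludes a separate control channel that reports on the rest of the network.

### D. Performance Metric

Let $U_j(t)$ be the largest generation time among the packets received at node $j$ by time $t$, or $0$ if there are none. Put $\Delta_j(t)=t-U_j(t)$ and
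$$\bar\Delta_{j,\pi}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta_{j}(t)\,dt,\qquad \bar\Delta_j^*=\inf_{\pi\in\Pi_{np}}\bar\Delta_{j,\pi}.$$
The gateway age $\bar\Delta_0$ does not depend on the policy, and $\bar\Delta_0\le\bar\Delta_j^*$.

The **worst-case ratio** $\Gamma_\pi(m,F)$ is the supremum of $\bar\Delta_{j,\pi}/\bar\Delta_j^*$. It is taken over all $\mathcal I$ with at most $m$ links, all assignments of rescaled copies of $F$ to the links, and all $j\ne0$ with $\bar\Delta_j^*<\infty$.

## III. Worst-Case Age Results

### A. Exponential Transmission Time Distributions

We first determine the order of the worst-case ratio of LGFS. Constants are not optimized in this paper.

**Theorem 1.** *Suppose that the transmission times are exponential, with rates that may differ across links.*

*(a) For every $\mathcal I$ with at most $m$ links and every node $j\neq 0$,*
$$\bar\Delta_{j,\rm LGFS}\le\Big(3+\tfrac83(2m)^{1/4}\Big)\bar\Delta_j^*.$$

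*(b) For every sufficiently large $m$, there is an acyclic network with at most $m$ links, two link rates, and periodic in-order arrivals, containing a node $v$ such that, for all buffer sizes $B_e\ge1$,*
$$\bar\Delta_{v,\rm LGFS}\ge\frac{m^{1/4}}{3000}\,\bar\Delta_v^*,\qquad 0<\bar\Delta_v^*<\infty .$$

*Proof.* See Appendix A. ∎

Theorem 2 of [2] states that the age process of unmodified non-preemptive LGFS is stochastically no larger than that of any non-preemptive work-conserving policy. Hence part (b) holds for all such policies, including centralized ones.

The exponent has a simple explanation. A group of $D$ idle unit-rate links passes a packet in time about $1/D$, but then stays occupied for time about $1$. By using about $D$ groups in rotation, a policy offers this delay to a dense stream of packets, with $m\approx D^2$ links. If the links are kept busy, a new packet needs two completions on the same link, which takes time about $1/\sqrt D$. The ratio is $\sqrt D\approx m^{1/4}$. The proof places several groups in series, so that LGFS cannot rely on one lucky group.

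### B. General Transmission Time Distributions

For general distributions we use the policy in Algorithm 1. Its idle periods make the decision epochs of each link a renewal process that is independent of the traffic, like the update epochs in [11].

> **Algorithm 1: Renewal LGFS (R-LGFS) at link $e$.**
> The buffer keeps only the freshest packet offered so far, provided that it is fresher than every packet already sent.
>
> 1. Stay idle for an independent time distributed as $R_e$.
> 2. If the buffer holds a packet, send it and wait for its delivery. Otherwise, stay idle for an independent time distributed as $X_e$, even if a packet arrives meanwhile.
> 3. Return to Step 2.

**Theorem 2.** *Suppose that the transmission times are positive with finite second moments. Their distributions may differ across links. For every $\mathcal I$ with at most $m$ links and every node $j\ne0$,*
$$\bar\Delta_{j,\text{R-LGFS}}\le\Big(1+384\max_{e\in\mathcal L}\kappa_e^3\rho_{F_e}(m)\Big)\bar\Delta_j^*.$$

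*Proof.* See Appendix B. ∎

R-LGFS makes no attempt to save links for valuable packets. One might expect a large improvement from waiting rules, age thresholds, or random thinning. The next theorem rules this out in the worst case.

**Theorem 3.** *Let $F$ be the distribution of a positive random variable with finite second moment. For every topology-oblivious non-preemptive policy $\pi$ and every $m\ge2$,*
$$\Gamma_\pi(m,F)\ge\frac{\rho_F(m)}{35000\,\kappa\,(\log_2m)^4}.$$

*Proof.* See Appendix C. ∎

For each fixed $F$, Theorems 2 and 3 determine the best worst-case ratio of a topology-oblivious policy up to a factor $O(\log^4m)$. For exponential links, Theorems 1 and 3 show that LGFS itself is best possible in this sense. This contrasts with the preemptive exponential case, where a topology-oblivious policy is exactly optimal [2].

## IV. Examples

We evaluate $\rho_F$ for some standard distributions, each rescaled to mean one.

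| Transmission time | $\rho_F(m)$ |
|---|---|
| Exponential | $\Theta(m^{1/4})$ |
| Gamma or Weibull with fixed shape $\beta>0$ | $\Theta(m^{1/(1+\beta)^2})$ |
| Any NBU distribution | at most $2m^{1/4}$ |
| Bounded below by $x_1>0$ | at most $1/x_1$ |

For the first two rows, there are $c_1,c_2>0$ with $c_1x^\beta\le F(x)\le c_2x^\beta$ on $(0,1]$. Every admissible pair satisfies $x\ge(c_2m)^{-1/(1+\beta)}$ and $y^{1+\beta}\le(c_2/c_1)x^\beta$, which gives the upper bound. For large $m$, the pair defined by $x=(c_1m)^{-1/(1+\beta)}$ and $y^{1+\beta}=(c_1/c_2)x^\beta$ is admissible, which gives the lower bound.

For the third row, NBU means that $\bar F=1-F$ satisfies $\bar F(s+t)\le\bar F(s)\bar F(t)$. Integrating over $s$ and $t$ gives $\kappa\le2$. For an admissible pair,
$$1=\int_0^\infty\bar F\le x\sum_{k\ge0}\bar F(x)^k=\frac{x}{F(x)}.$$
So $F(x)\le x$, and therefore $x\ge m^{-1/2}$. If $y\ge x$, put $k=\lfloor y/x\rfloor\ge y/(2x)$. Since $kF(x)\le1$,
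$$F(y)\ge1-e^{-kF(x)}\ge \frac{yF(x)}{4x}.$$
Admissibility now gives $y^2\le4x$, so $y/x\le2m^{1/4}$. Consequently, R-LGFS has ratio $O(m^{1/4})$, with an absolute constant, on every network of NBU links.

The last row holds because an admissible $x$ is at least $x_1$. For example, with the shifted exponential distribution simulated in [2], R-LGFS is within a constant factor of the optimum on every topology.

## V. Conclusion

In non-preemptive networks with $m$ exponential links, work conservation costs a worst-case factor $\Theta(m^{1/4})$ in average age. Idling cannot recover more than a polylogarithmic part of this factor unless nodes know more than their upstream views. For other distributions with finite variance, $\rho_F(m)$ governs the worst-case ratio of topology-oblivious policies.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 3 can be removed. Also, for non-exponential links our upper bound is proved only for R-LGFS, and we do not know whether LGFS itself satisfies it.

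## Appendix A: Proof of Theorem 1

Lemmas 4 and 5 give part (a), and Lemmas 6 and 7 give part (b). The first three are stated in the generality needed later.

We will use the following count. For any $\pi\in\Pi_{np}$ and any $\varphi\ge0$ with $\mathbb E\varphi(X_e)<\infty$,
$$\mathbb E\sum_{\substack{\text{transmissions on }e\\ \text{completed by }T}}\varphi(\text{duration})\le\frac{\mathbb E\varphi(X_e)}{\mathbb EX_e}\,(T+o(T)).\tag{1}$$
To see this, list the i.i.d. durations used by $e$, and extend the sum to the first index at which their partial sum exceeds $T$. Then apply Wald's identity and the elementary renewal theorem.

The key lemma says that a non-preemptive policy cannot obtain unusually short transmissions often enough to benefit much from them.

**Lemma 4.** *Let the $X_e$ be independent, and let $\varphi_e\ge0$ be measurable with $\Sigma=\sum_e\mathbb E\varphi_e(X_e)/\mathbb EX_e<\infty$. For $j\ne0$,*
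$$\mathbb E\,d_j\big((X_e+\varphi_e(X_e))_{e}\big)\le2(1+\Sigma)\,\bar\Delta_j^*.$$
*In particular, $\bar\Delta_j^*>0$.*

*Proof.* Fix $\pi\in\Pi_{np}$ and put $t_0=0$. Call a packet *$k$-new* if it is generated strictly after $t_k$. Let $t_{k+1}$ be the first time that node $j$ receives a $k$-new packet, or $\infty$ if it never does.

When $t_k<\infty$, let $X_e^k$ be the duration of the first transmission of a $k$-new packet on link $e$. If there is none, use an independent copy of $X_e$. None of these transmissions has started by time $t_k$. By causality, their durations can be drawn in advance at time $t_k$ without changing the law of the system. Hence, given the history up to $t_k$, the $X_e^k$ are independent with distributions $F_e$. Put
$$L_k=d_j\big((X_e^k+\varphi_e(X_e^k))_e\big).$$

Suppose that $t_{k+1}<\infty$. Since there is no preemption, the first delivery of a $k$-new packet to a node $i\ne0$ ends the first $k$-new transmission on some link $e$ into $i$. That transmission lasted $X_e^k$, and it began no earlier than the first $k$-new reception at the origin of $e$.

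Tracing back from $j$ in this way, the reception times strictly decrease, so we reach node $0$. We obtain a path whose transmissions occupy non-overlapping subintervals of $(t_k,t_{k+1}]$. Therefore
$$L_k\le t_{k+1}-t_k+\sum_e\ \sum_{\substack{\text{transmissions on }e\\\text{ending in }(t_k,t_{k+1}]}}\varphi_e(\text{duration}).\tag{2}$$

Fix $T,b>0$. Let $M=\min\{k:t_k>T\}$, which is at most one plus the number of packets generated by $T$. Let $\bar d_b=\mathbb E\min\{L_0,b\}$. The event $\{k<M\}$ is determined by the history up to $t_k$, so
$$\bar d_b\,\mathbb EM=\mathbb E\sum_{k<M}\min\{L_k,b\}\le b+(1+\Sigma)T+o(T).$$
Here we bounded the last term of the sum by $b$, and used (2) and (1) for the others.

On $[t_k,t_{k+1})$ we have $\Delta_j(t)\ge t-t_k$. These intervals divide $[0,T]$ into $M$ pieces. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\int_0^T\Delta_j(t)\,dt\ge\mathbb E\frac{T^2}{2M}\ge\frac{T^2}{2\,\mathbb EM}.$$
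Thus $\bar\Delta_{j,\pi}\ge\bar d_b/(2(1+\Sigma))$. Let $b\to\infty$. ∎

For $s>0$, let $\theta_j(s)=\inf\{t:U_j(t)\ge s\}$. Let $\mathbf W$ have independent entries $W_e=R_e+X_e$, with $R_e$ independent of $X_e$.

**Lemma 5.** *Consider either LGFS with exponential links or R-LGFS with general links. If $\theta_0(s)<\infty$, then $\theta_j(s)-\theta_0(s)\le_{\rm st}d_j(\mathbf W)$. Moreover,*
$$\bar\Delta_j\le\bar\Delta_0+\mathbb E\,d_j(\mathbf W).$$

*Proof.* We attach independent stationary renewal processes $\Phi_e$ to the links. For R-LGFS, $\Phi_e$ consists of the times at which Step 2 begins. For exponential links, $\Phi_e$ is a Poisson process, and each transmission ends at the first point of $\Phi_e$ after its start. This construction is valid by memorylessness.

Let $\psi_e(t)$ be the second point of $\Phi_e$ after $t$. For $e=(i,i')$,
$$U_i(t)\ge s\quad\Longrightarrow\quad U_{i'}(\psi_e(t))\ge s.\tag{3}$$
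Indeed, if the link has not already started a packet generated at or after $s$, it keeps one in its buffer and starts it at the next point of $\Phi_e$.

Run Dijkstra's algorithm from $\sigma_0=\theta_0(s)$. When node $i$ is settled at time $\sigma_i$, give each outgoing link $e$ the weight $\psi_e(\sigma_i)-\sigma_i$. The processes of these links have not been examined before. By stationarity, the new weights are independent of each other and of the earlier ones, and have the laws of the $W_e$. So $\sigma_j-\sigma_0$ has the law of $d_j(\mathbf W)$. By (3), $\theta_j(s)\le\sigma_j$.

Finally,
$$\int_0^T(\Delta_j(t)-\Delta_0(t))\,dt=\int_0^T\!\!\int_0^T\mathbf 1\{\theta_0(s)\le t<\theta_j(s)\}\,dt\,ds,$$
and the expectation of the right side is at most $T\,\mathbb E\,d_j(\mathbf W)$. ∎

Both lower-bound networks are built from the following parts. Let $X\sim F$ have mean one.

- A *slow link* has transmission time distributed as $X$, and a *fast link* as $\varepsilon X$. The constant $\varepsilon>0$ is chosen last.
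- A *bundle* from $u$ to $u'$ has $D$ relay nodes, each with a slow link from $u$ and a fast link to $u'$.
- A *lane* is a series connection of bundles and fast links from node $0$ to a node $v$.

**Lemma 6.** *Suppose that a network contains a slow link $(0,v)$ and $n$ lanes with $H$ bundles each, sharing only the nodes $0$ and $v$. Let $s_l=a_{l0}=3l/n$ for $l\ge1$. Let $Y_1,\dots,Y_H\in(0,\infty]$ be i.i.d. with $\mathbb P\{Y_1>y\}=(1-F(y)/2)^D$. If $0<z\le1/2$ and $\mathbb P\{\sum_iY_i\le z\}\ge3/4$, then for all small enough $\varepsilon$,*
$$\bar\Delta_v^*\le2z+9\kappa/n.$$

*Proof.* Assign packet $l$ to lane $l \bmod n$. When a node of that lane first receives the packet, and the packet has age at most $1$, the node starts it on all its idle outgoing links in the lane. The lanes discard all other copies. Link $(0,v)$ runs R-LGFS, and all remaining links stay idle.

Draw in advance the time $X_{e,l}$ that packet $l$ would take on each link $e$ of its lane. If packet $l-in$, $i\ge1$, uses $e$, it starts by time $s_l-3i+1\le s_l-2i$. Call $e$ *clear* for $l$ if $X_{e,l-in}\le2i$ for all such earlier packets. A clear link is available to packet $l$.

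A slow link is clear with probability at least $1-\sum_{i\ge1}\mathbb P\{X>2i\}\ge1/2$. These events are independent across links and independent of the times $X_{e,l}$. So in each bundle, the least $X_{e,l}$ over clear slow links is stochastically at most $Y_1$, independently across bundles.

For small $\varepsilon$, with probability at least $3/4$, all fast links of the lane are clear and their times $X_{e,l}$ sum to at most $z$. Therefore packet $l$ reaches $v$ through its lane within time $2z\le1$ with probability at least $1/2$. Any $n$ consecutive packets use different lanes, so they succeed independently.

At a time $t\ge4$, list the last $n$ packets generated by $t-2z$, newest first. If the $i$-th succeeds, then $\Delta_v(t)\le2z+3i/n$. The first $i$ all fail with probability at most $2^{-i}$.

If all $n$ fail, we use the age provided by link $(0,v)$ alone. It is independent of the lanes, and by Lemma 5 its average is at most $\frac{3}{2n}+1+\frac\kappa2\le3\kappa$. Hence
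$$\bar\Delta_v^*\le2z+6/n+3\kappa2^{-n}\le2z+9\kappa/n.\qquad∎$$

**Lemma 7.** *Let $F$ be exponential, $h=\lceil\log_2D\rceil$, and $n=\lfloor D/h\rfloor$. Let the network consist of a slow link $(0,v)$ and $n$ lanes that share only $0$ and $v$, each with $h$ bundles followed by one fast link. Use the arrivals of Lemma 6. For all large $D$ and small enough $\varepsilon$,*
$$\bar\Delta_{v,\rm LGFS}\ge\frac{h}{32\sqrt D}.$$

*Proof.* Use the Poisson processes of Lemma 5, and put
$$\delta=D^{-2/5},\qquad g=2h\delta,\qquad\tau=\frac1{8\sqrt D}.$$
For large $D$, $3/n\le g\le1/4$. Fix a generation time $s\ge2$, and choose generation times $s'\in[s-2g,s-g)$ and $s''\in[s'-2g,s'-g)$. Call the endpoints of bundles *hubs*.

*Step 1: Hubs receive fresh packets often.* Let $\mathcal E$ be the event that $\theta_u(\sigma)\le\sigma+g$ for every hub $u$ and every $\sigma\in\{s'',s',s\}$.

A slow link has $\mathbb P\{W_e\le\delta\}\ge e^{-\delta}\delta^2/2\ge\delta^2/4$. For small $\varepsilon$, a fast link has $\mathbb P\{W_e\le\delta\}\ge1/2$. So the $\mathbf W$-length of a bundle exceeds $2\delta$ with probability at most $e^{-D\delta^2/8}$. Lemma 5 and a union bound give
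$$\mathbb P(\mathcal E^c)\le3nh^2e^{-D^{1/5}/8}\to0.$$

*Step 2: Few bundles are quick.* Fix a lane with hubs $u_0=0,u_1,\dots,u_h$, and put $T_k=\theta_{u_k}(s)$. Call bundle $k$ *quick* if one of its slow links has at least three Poisson points in $J=[s-4g,s+g]$, or at least two in $(T_{k-1},T_{k-1}+\tau]$.

The processes of the first $k-1$ bundles determine $T_{k-1}$ and which of those bundles are quick. Given these processes, bundle $k$ is quick with probability at most
$$D(5g)^3/6+D\tau^2/2\le1/64$$
for large $D$. Hence at least $h/2$ bundles of the lane are quick with probability at most $2^h64^{-h/2}\le D^{-2}$. The probability that this happens in some lane is at most $1/D$.

*Step 3: On $\mathcal E$, a bundle that is not quick has $T_k-T_{k-1}>\tau$.* Consider the first packet generated at or after $s$ to reach $u_k$, and let $e$ be the slow link that carried it. Its transmission on $e$ started at or after $T_{k-1}$ and ended at a point $\nu\le T_k\le s+g$. Almost surely, $\Phi_e$ has no point at $T_{k-1}$. There are two cases.

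Case 1: Link $e$ is busy just before $T_{k-1}$. That transmission ends at a point in $(T_{k-1},\nu)$. Since the bundle is not quick, $\nu>T_{k-1}+\tau$.

Case 2: Link $e$ is idle just before $T_{k-1}$. On $\mathcal E$,
$$s-4g\le\theta_{u_{k-1}}(s'')<s'\le\theta_{u_{k-1}}(s')<s\le T_{k-1}.$$
At both $\theta_{u_{k-1}}(s'')$ and $\theta_{u_{k-1}}(s')$, the link is offered a packet fresher than all earlier ones. Under either version of LGFS, it is busy just after the first of these times, with a packet generated before $s'$. After the second, it cannot become idle until it has delivered a packet generated at or after $s'$. These two completions and $\nu$ are three distinct points in $J$. This is impossible because the bundle is not quick.

*Step 4: The age.* Link $(0,v)$ has a point in $(s,s+h\tau/2]$ with probability at most $h\tau/2\to0$. Together with Steps 1–3, this shows that for large $D$,
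$$\mathbb P\{\theta_v(s)>s+h\tau/2\}\ge1/2 .$$
For $t\ge3$, let $s$ be the first generation time at or after $t-h\tau/2$. With probability at least $1/2$, $U_v(t)<s$, and therefore $U_v(t)<t-h\tau/2$. So $\mathbb E\Delta_v(t)\ge h\tau/4$. ∎

*Proof of Theorem 1.* (a) On a unit-rate link, $\mathbb P\{W_e>w\}=(1+w)e^{-w}$. Since $e^{\sqrt{2x}}\ge1+\sqrt{2x}+x$, we have $\mathbb P\{W_e>x+\sqrt{2x}\}\le e^{-x}$. That is, $W_e\le_{\rm st}X_e+\sqrt{2X_e}$.

Put $\xi=(2m)^{1/4}$ and $\varphi(x)=(\sqrt{2x}-\xi x)^+/(\xi+1)$. Then $x+\sqrt{2x}\le(\xi+1)(x+\varphi(x))$, and
$$\mathbb E\varphi(X_e)\le\int_0^\infty\varphi(x)\,dx=\frac{2}{3\xi^3(\xi+1)}.$$
For general rates, take $\varphi_e(x)=\mathbb E[X_e]\,\varphi(x/\mathbb EX_e)$. Lemma 4 gives
$$\mathbb E\,d_j(\mathbf W)\le2\Big(\xi+1+\frac{2m}{3\xi^3}\Big)\bar\Delta_j^*=\Big(2+\frac83\xi\Big)\bar\Delta_j^*.$$
Now apply Lemma 5 and $\bar\Delta_0\le\bar\Delta_j^*$.

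(b) Use the network of Lemma 7 with $D=\lfloor\sqrt{m/3}\rfloor$. It has $n(2hD+1)+1\le3D^2\le m$ links.

Since $F(y)\ge y/2$ on $[0,1]$, the variables of Lemma 6 satisfy $\mathbb E\min\{Y_i,1\}\le4/D$. By Markov's inequality, that lemma applies for large $D$ with $H=h$ and $z=16h/D$. As $\kappa=2$,
$$\bar\Delta_v^*\le32h/D+18/n\le68h/D.$$
By Lemma 7, the ratio is at least $\sqrt D/2176$, which exceeds $m^{1/4}/3000$ for large $m$. ∎

## Appendix B: Proof of Theorem 2

The key step is to compare $W_e$ with a transmission time whose smallest values have been rounded up.

**Lemma 8.** *Let $F$ have mean one, and put $x_0=\min\{x:xF(x)\ge1/m\}$. There are random variables $X\sim F$ and $W$, and a $\sigma$-field $\mathcal H$, such that $W$ has the law of an independent sum of a residual time and a transmission time, and*
$$\mathbb E[W\mid\mathcal H]\le96\,\kappa^3\rho_F(m)\max\{X,x_0\}.$$
*Moreover, $\mathbb E(x_0-X)^+\le1/m$.*

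*Proof.* The last claim follows from $\mathbb E(x_0-X)^+\le x_0F(x_0-)\le1/m$.

Write $\rho=\rho_F(m)$, and let $G$ be the required distribution function of $W$. The Paley–Zygmund inequality gives $\mathbb P\{X>1/2\}\ge1/(4\kappa)$. Hence
$$p:=\mathbb P\{R\le1\}=\int_0^1(1-F(x))\,dx\ge\frac1{8\kappa}.$$
The distribution function of $R$ is concave, so $\mathbb P\{R\le y/p\}\ge y$ for $0<y\le p$. Therefore
$$G(2y/p)\ge yF(y),\qquad0<y\le p.\tag{4}$$

Let $\zeta$ be uniform on $(0,1)$, and let $X$ and $W$ be the lower $\zeta$-quantiles of $F$ and $G$. Put $\hat X=\max\{X,x_0\}$. Then $F(\hat X)\ge\zeta$ and $\hat XF(\hat X)\ge1/m$. Let $y=2\rho\hat X$ and $A=\{y\le p\}$, and let $\mathcal H$ be generated by $\zeta\mathbf 1_A$.

Case 1: $A$ occurs. Then $\hat X,y\in(0,1]$ and $y/\hat X>\rho$, so the pair $(\hat X,y)$ is not admissible. Hence $yF(y)>F(\hat X)\ge\zeta$. By (4),
$$\mathbb E[W\mid\mathcal H]=W\le2y/p\le32\kappa\rho\hat X.$$

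Case 2: $A$ does not occur. Then $\hat X>p/(2\rho)\ge1/(16\kappa\rho)$. Since $A^c$ contains $\{X>1/2\}$,
$$\mathbb E[W\mid\mathcal H]=\mathbb E[W\mid A^c]\le4\kappa(1+\kappa/2)\le6\kappa^2\le96\kappa^3\rho\hat X.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 8 independently to each link, after rescaling, and let $\hat{\mathbf X}$ be the vector of rounded times. Put $C=96\max_e\kappa_e^3\rho_{F_e}(m)$. Conditioning on all the $\sigma$-fields and using the concavity, monotonicity, and homogeneity of $d_j$, we get
$$\mathbb E\,d_j(\mathbf W)\le C\,\mathbb E\,d_j(\hat{\mathbf X}).$$
The rounding adds at most $\mathbb E[X_e]/m$ to the mean of link $e$. So Lemma 4 applies with $\Sigma\le1$ and gives $\mathbb E\,d_j(\hat{\mathbf X})\le4\bar\Delta_j^*$. Lemma 5 completes the proof. ∎

## Appendix C: Proof of Theorem 3

The policy of Lemma 6 works because different lanes carry different packets. We now give each lane $n$ entrances that look identical from its end. One entrance is private. The others lead through a few bundles shared by all lanes.

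Let $F$ have mean one, let $n=2^h$ with $h\ge1$, and give all links the same buffer size. We need three more parts.

- A *cell* is a bundle with its own input and output nodes.
- A *connector* is a path of $h$ fast links from the output of one cell to the input of another. The origin of each of these $h$ links has a second fast link, to a new node with no outgoing links.
- A *tree of level $0$* is one cell with a fast link from node $0$ to its input. Any cell fed in this way is an *entrance*. A *tree of level $\ell+1$* is a new root cell with connectors from the roots of two trees of level $\ell$ that share only node $0$.

The network is built as follows.

1. For $a=1,\dots,n$, lane $a$ consists of cells $P_{a,0},\dots,P_{a,h}$ joined in series by connectors. Fast links join node $0$ to the input of $P_{a,0}$, and the output $o_a$ of $P_{a,h}$ to $v$. The side links of the connectors are not counted as part of the lane.
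2. For $\ell=0,\dots,h-1$, add a new tree of level $\ell$ with root cell $S_\ell$. From the output of $S_\ell$, add a complete binary out-tree of fast links, of depth $h$. Its $n$ leaves are the inputs of $P_{1,\ell+1},\dots,P_{n,\ell+1}$.
3. Add a slow link $(0,v)$.

The network is acyclic and has at most $n(h+3)$ cells. Its number of links is at most
$$n(h+3)(2D+2h+1)+2nh\le13nh(D+h).\tag{5}$$
We use the arrivals of Lemma 6. The key step is the following lemma.

**Lemma 9.** *Let $\eta>0$ satisfy $(h+2)D\eta F(\eta)\le1/2$. For every $\varepsilon>0$ and every topology-oblivious policy $\pi$, the nodes can be numbered so that $\bar\Delta_{v,\pi}\ge\eta/2$.*

*Proof.* Number the non-gateway nodes uniformly at random. Expectations below include this choice.

*Step 1: Each lane has a symmetric view.* Fix $a$. In the out-tree of $S_\ell$, only the branch leading to lane $a$ is upstream of $o_a$. Each of the $h$ non-leaf nodes on this branch has one other outgoing link. These links end at distinct nodes that are not upstream of $o_a$. Within the view of $o_a$, the branch is therefore identical to a connector.

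By induction on $\ell$, cell $P_{a,\ell}$ appears in this view as the root of a tree of level $\ell$. So the view consists of a tree of level $h$, the links $(o_a,v)$ and $(0,v)$, and the links from node $0$ to the other lanes.

Exchange the two subtrees that feed any cell of this tree, together with their connectors and side nodes. This permutes the nodes, fixes $0$, $o_a$, and $v$, and maps the view onto itself. Compositions of such exchanges take any of the $n$ entrances of the tree to any other.

If $\alpha$ is such a composition and $\lambda$ is a numbering, then $\lambda$ and $\lambda\circ\alpha$ give $o_a$ the same numbered view. That view determines the views of all nodes upstream of $o_a$, and it contains every link entering them. By Definition II.2, the joint history of its links, recorded by node numbers, has the same law under both numberings.

*Step 2: Private entrances are seldom used.* Define the *route* of a packet to a node by tracing back its first deliveries, breaking ties by node number. Call a transmission on a slow link *short* if it lasts at most $\eta$.

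For an entrance $b$ upstream of $o_a$, let $Z_{a,b}$ count the packets that reach $o_a$ by time $T$ on a route that passes through $b$ and uses a short transmission in $P_{a,h}$. The map $\lambda\mapsto\lambda\circ\alpha$ preserves the uniform distribution. So by Step 1, $\mathbb EZ_{a,b}$ is the same for all $n$ entrances.

Every route to $o_a$ uses exactly one entrance. Thus $\sum_bZ_{a,b}$ is at most the number of short transmissions completed in $P_{a,h}$ by time $T$. Applying (1) with $\varphi(x)=\mathbf 1\{x\le\eta\}$ gives
$$\mathbb EZ_{a,P_{a,0}}\le\frac{D}{n}F(\eta)(T+o(T)).\tag{6}$$

*Step 3: Few packets are timely.* Call a packet *timely* if it reaches $v$ by time $T$ and within time $\eta$ of its generation. Let $Q$ be the number of timely packets.

Every slow transmission on the route of a timely packet is short. The route either uses link $(0,v)$, passes through one of the $h$ cells $S_\ell$, or follows one lane from its entrance $P_{a,0}$. We bound the first two kinds by (1), and the third by summing (6) over $a$:
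$$\mathbb EQ\le(1+hD+D)F(\eta)(T+o(T))\le\frac{T+o(T)}{2\eta}.$$

At a time $t\in(\eta,T]$, the age at $v$ can be at most $\eta$ only if $t\in[s_l,s_l+\eta]$ for a timely packet $l$. Therefore
$$\mathbb E\int_0^T\Delta_v(t)\,dt\ge\eta\big(T-\eta(\mathbb EQ+1)\big)\ge\frac{\eta T}{2}-o(T).$$
There are finitely many numberings, so one of them has $\bar\Delta_{v,\pi}\ge\eta/2$. ∎

*Proof of Theorem 3.* Put $\Lambda=\log_2m$ and $\rho=\rho_F(m)$. If $\rho\le200\Lambda^2$, the claim follows from $\Gamma_\pi(m,F)\ge1$.

Otherwise $m\ge\rho>200\Lambda^2$, which forces $\Lambda\ge8$. Choose an admissible pair with $y/x\ge\rho/2$. Then $1/m\le x\le1/(100\Lambda^2)$. Put
$$D=\lceil\Lambda/F(x)\rceil\le2\Lambda/F(x),$$
and let $n=2^h$ be the largest power of two not exceeding $1/(40\Lambda^2x)$.

We have $1\le h\le\Lambda$, and admissibility gives $D+h\le3\Lambda/F(x)\le3\Lambda mx$. By (5), the network has at most $39n\Lambda^2mx\le m$ links.

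Apply Lemma 6 with $H=h+1$ and $z=(h+1)x\le1/2$. Its hypothesis holds because
$$\mathbb P\{Y_i>x\text{ for some }i\}\le(\Lambda+1)e^{-\Lambda/2}\le1/4.$$
Hence, for small $\varepsilon$ and every numbering,
$$\bar\Delta_v^*\le4\Lambda x+720\kappa\Lambda^2x\le724\kappa\Lambda^2x.$$

Finally, put $\eta=y/(12\Lambda^2)$. Since $yF(y)\le F(x)$,
$$(h+2)D\eta F(\eta)\le3\Lambda\cdot\frac{2\Lambda}{F(x)}\cdot\frac{yF(y)}{12\Lambda^2}\le\frac12.$$
By Lemma 9, some numbering has $\bar\Delta_{v,\pi}\ge y/(24\Lambda^2)$. For this numbering,
$$\frac{\bar\Delta_{v,\pi}}{\bar\Delta_v^*}\ge\frac{y/x}{24\cdot724\,\kappa\Lambda^4}\ge\frac{\rho}{35000\,\kappa\Lambda^4}.\qquad∎$$
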